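\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inte}{\mathrm{int}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\title{\bf Accessibility and local controllability\\ along infinite trajectories\\ of discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study invertible discrete-time systems which are accessible, with small controls, on arbitrarily late parts of an infinite trajectory. For systems of class $C^1$ in the state and continuous in the control we prove that local controllability in a free number of steps can fail only if some convex cone of late variations is not a subspace. For analytic systems this gives a necessary and sufficient multiplier rule along any such trajectory. In the periodic case failure requires a positive Floquet multiplier, and no analyticity is needed. In the stationary ergodic analytic case it requires an invariant field of cones of the linearization. The last condition is sharp, and the corresponding statement is false for $C^\infty$ systems.
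\end{abstract}

\section{Introduction}

An invertible discrete-time control system
\[
\Sigma:\ \ \ x(t)=f(x(t-1),u(t))
\]
is locally controllable along a trajectory if small changes of the control move the final state over a neighborhood of its reference value. It is accessible if they move it over some open set. The second property is much better understood. For analytic systems it is a rank condition, see \cite{AS,JS,SPBK}.

Barbero-Li\~n\'an and Jakubczyk \cite{BJ} studied the first property for $C^2$ systems and a fixed number of steps. They expressed the Hessian $H$ of the endpoint map by Lie brackets and proved local controllability under a lower bound on the indices of the forms $\lambda H$. They proposed this as a first step towards higher order conditions and the identification of ``bad brackets''. By invertibility, local controllability persists when the trajectory is prolonged, and each new step brings new variations. This suggests the question treated here: \emph{which obstructions to local controllability of an accessible system survive an unlimited prolongation of the trajectory?}

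For linear autonomous systems with one-sided controls the answer is spectral, as shown by Brammer \cite{Br} in continuous time and by Evans and Murthy \cite{EM} in discrete time. In a nonlinear problem, Cerpa and Cr\'epeau \cite{CC} let the free dynamics rotate a second order variation until the opposite direction is obtained. General nonlinear results rest on cones of variations \cite{BS,Kr} or on neutralizing bad brackets (see \cite{Su} and, for recent progress, \cite{BM}). In the variational approach one has to exhibit variations which generate the whole tangent space. Accessibility does not supply them, since the variations of an accessible system need not even span this space.

In this paper we show that they do not have to be exhibited. If the system is accessible on arbitrarily late intervals, it is enough that its late variations can be reversed (Section \ref{s3}). This holds along any trajectory, for systems which are $C^1$ in the state and continuous in the control. For analytic systems it yields a necessary and sufficient multiplier rule. Section \ref{s4} illustrates the difficulties and Section \ref{s5} contains the proofs. We then show that recurrence can force reversibility. Along a periodic trajectory an obstruction needs a positive Floquet multiplier, still without analyticity (Section \ref{s6}). For stationary ergodic analytic systems we characterize the linearizations for which accessibility implies local controllability (Section \ref{s7}). There, invariant cones replace eigenvectors and analyticity cannot be dropped.

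Our proof builds reachable discs of increasing dimension. The way of turning continuous paths into almost straight ones is borrowed from Yamabe's theorem on arcwise connected subgroups \cite{Go,Ya}. As in Reifenberg's work \cite{Re}, the discs are almost flat at each scale but may have no tangent plane. The argument gives no bound on the number of steps.

\section{Preliminaries}\label{s2}

Fix an infinite trajectory of $\Sigma$. In charts centered at its successive states and controls the system becomes
\[
\Sigma:\ \ \ x_t=f_t(x_{t-1},u_t),\qquad x_t\in\R^n,\quad u_t\in\R^m,\quad t=1,2,\dots
\]
We consider any system of this form such that:
\begin{itemize}
\item[(A1)] $f_t$ is defined near $(0,0)$ and $f_t(0,0)=0$;
\item[(A2)] $f_t$ and $\partial f_t/\partial x$ are continuous in $(x,u)$;
\item[(A3)] the matrix $A_t=\frac{\partial f_t}{\partial x}(0,0)$ is invertible.
\end{itemize}
No uniformity in $t$ is required. Closed convex control constraints are covered by composing $f_t$ with the nearest point projection. We call $\Sigma$ \emph{analytic} if each $f_t$ is real analytic. We put $P_t=A_t\cdots A_1$ and $P_0=\mathrm{Id}$.

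An \emph{interval} is a set of times $I=(s,t]=\{s+1,\dots,t\}$ with $0\le s<t$. We write $I>s'$ if all its elements exceed $s'$. A control on $I$ is a sequence $w=(w_i)_{i\in I}$, with norm $|w|=\max|w_i|$. We extend it by zero to larger intervals. A \emph{path} on $I$ is a continuous family $w(\tau)$, $0\le\tau\le1$, of such controls with $w(0)=0$.

If $w$ steers $x_s=0$ to $x_t$, we define the endpoint map, transported to time zero, and the reachable sets
\[
F_I(w)=P_t^{-1}x_t,\qquad \mcR_I(\delta)=\{F_I(w):|w|<\delta\}.
\]
The system is \emph{accessible on} $I$ if $\inte\mcR_I(\delta)\neq\emptyset$ for all small $\delta>0$. It is \emph{locally controllable on} $I$ if $0\in\inte\mcR_I(\delta)$ for all small $\delta>0$. The latter is the strong local controllability of \cite{BJ}. By (A3), both properties pass to larger intervals. We say that either property holds \emph{persistently} if, for every $s$, it holds on some $I>s$.

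A vector $v$ is a \emph{variation} on $I$ if there are a path $w$ on $I$ and an integer $k\ge1$ such that
\[
|w(\tau)|=O(\tau^{1/k}),\qquad F_I(w(\tau))=\tau v+o(\tau)\qquad(\tau\to0).
\]
The variations on $I$ form a cone $C_I$, in general not convex. We denote by $C^s$ the convex cone generated by all $C_I$ with $I>s$.

For a $C^2$ system put $B_t=\frac{\partial f_t}{\partial u}(0,0)$. The first variation vectors $Y^t$ of \cite{BJ} are the columns of $P_t^{-1}B_t$. On the kernel $K^N$ of $dF_{(0,N]}(0)$, the Hessian $H^N$ of \cite{BJ} equals $d^2F_{(0,N]}(0)$, see \cite[Lemmata 7--9]{BJ}. Thus $\pm Y^t$ are variations. So are the vectors $H^N(a)$ with $a\in K^N$, as the choice $w(\tau)=\sqrt{2\tau}\,a$ shows. We denote by $L$ the span of all $Y^t$, $t\ge1$.

We will use three classical results. A continuum is a compact connected metric space.

\begin{prop}[{\cite{Ba}}]\label{pB}
If $v$ lies in the convex cone generated by each of the nonempty sets $X_1,\dots,X_n\subset\R^n$, then $v=\sum a_lv_l$ for some $a_l\ge0$ and $v_l\in X_l$.
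\end{prop}

\begin{prop}[{\cite{LS}, \cite[Chapter V]{Na}}]\label{pLS}
(a) Let $D\subset\R^d$ be a closed ball and let $\Phi:[0,\tau_0]\times D\to\R^d$ be continuous and nonzero on $[0,\tau_0]\times\partial D$. If $\Phi(0,\cdot)$ has nonzero degree at $0$, then some continuum of zeros of $\Phi$ meets both $\{\tau=0\}$ and $\{\tau=\tau_0\}$.

\noindent
(b) Each component of a proper closed subset of a continuum meets the boundary of this subset.
\end{prop}

\begin{prop}[{\cite{Lo}}]\label{pC}
If $0$ is in the closure of a semianalytic set $X$, then there is an analytic arc $w(\tau)$ with $w(0)=0$ and $w(\tau)\in X$ for small $\tau>0$.
\end{prop}

\section{Local controllability and reversible variations}\label{s3}

Without analyticity all the cones $C_I$ may be trivial, and the directions in which the state can be moved may depend on the size of the displacement. We therefore fix this size first.

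A \emph{scale} is a sequence $\rho=(r_j,\delta_j)$ of pairs of positive numbers such that $\delta_j\to0$ and $r_j=o(\delta_j^k)$ for every $k$. We say that $v\in\R^n$ is \emph{$\eps$-traced} on $I$, at scale $\rho$, if for all large $j$ there is a path $w_j$ on $I$ with
\[
|w_j(\tau)|<\delta_j,\qquad |F_I(w_j(\tau))-\tau r_jv|\le\eps r_j,\qquad 0\le\tau\le1.
\]
The \emph{cone of late variations} is
\[
W(\rho)=\{v:\ \text{for all $\eps>0$ and $s$, $v$ is $\eps$-traced on some } I>s\}.
\]
It is a closed convex cone (Lemma \ref{lcone}). Our main result is the following.

\begin{thm}\label{t1}
Let $\Sigma$ satisfy (A1)--(A3) and be persistently accessible. If $W(\rho)=-W(\rho)$ for every scale $\rho$, then $\Sigma$ is persistently locally controllable.
\end{thm}

Nothing is assumed here about the dimensions of the subspaces $W(\rho)$. For analytic systems the scales can be eliminated and a converse holds.

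\begin{thm}\label{t2}
Let $\Sigma$ satisfy (A1)--(A3) and be analytic and persistently accessible. Then exactly one of the following statements holds.

\noindent
(a) $\Sigma$ is persistently locally controllable.

\noindent
(b) There are a covector $\lambda$ and a time $s_0$ such that $\lambda\ge0$ on $C^{s_0}$ and, for every $s$, $\lambda v>0$ for some $v\in C^s$.
\end{thm}

The essential part of (b) is the strict inequality. It excludes multipliers which satisfy the necessary conditions of all orders merely because they annihilate all variations. Condition (b) involves all orders and is not a finite test.

A trajectory is geometrically optimal, in the sense of \cite{BJ}, if it stays on the boundaries of the reachable sets. If this holds for all times, the system is not locally controllable on any interval. Under the assumptions of Theorem \ref{t2}, such a trajectory therefore has a multiplier as in (b).

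\section{Examples}\label{s4}

{\bf Case I.} Let $f(x,y,u)=(x+u^2,\,y+x^2)$ on $\R^2$. The two-step endpoint map is $(u_1^2+u_2^2,\,u_1^4)$, so the system is persistently accessible. After $N$ steps we have $x\ge0$ and $0\le y\le Nx^2$. Thus each $C_I$ is the half-line generated by $(1,0)$, and the variations do not span the plane. The covectors $\pm dy$ annihilate all of them, while $dx$ satisfies (b).

\medskip\noindent
{\bf Case II.} We construct a $C^\infty$ system on $\mathbb C^2=\R^4$ whose only available direction turns with the scale. Let $\alpha/\pi$ be irrational and choose integers $q_l$ with $e^{iq_l\alpha}\to-1$ as $l\to+\infty$. Take $\chi\in C_c^\infty(-1,1)$ with $\sum_l\chi(s-l)^2=1$, and let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb C^2$. Put
\[
\varphi(s,\omega)=\sum_{l\in\mathbb Z}\chi(s-l)\,e^{iq_l\omega}\,\mathbf e_{l\bmod2},\qquad\omega\in\R/2\pi\mathbb Z.
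\]
Then $|\varphi|=1$, the map $\varphi$ is uniformly Lipschitz in $s$, and
\begin{equation}\label{eflip}
\varphi(s,\omega+\alpha)+\varphi(s,\omega)\to0\quad\text{uniformly in $\omega$, as } s\to+\infty.
\end{equation}
Choose a smooth increasing unbounded function $\psi$ on $[0,\infty)$, with bounded derivatives of all positive orders and $\psi'\to0$. We take it to grow so slowly that, for large $\xi$, $\chi(\psi(\xi)-l)\ne0$ implies $|q_l|\le\xi$. With $h=e^{-1/u^2}$ and a basis $b_1,\dots,b_4$ of $\R^4$ define
\[
c(\omega,u)=h\,\varphi(\psi(u^{-2}),\omega)+\sum_{a=1}^4h^{a+1}b_a,\qquad c(\omega,0)=0.
\]
Near $u=0$ each derivative of $\varphi(\psi(u^{-2}),\omega)$ is bounded by a power of $1/|u|$, so $c$ is of class $C^\infty$. For fixed $\omega$ consider
\begin{equation}\label{esmooth}
x_t=-x_{t-1}-c(\omega+(t-1)\alpha,u_t).
\end{equation}
Here $F_I(w)=\sum_{t\in I}(-1)^{t-1}c(\omega+(t-1)\alpha,w_t)$.

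The system is accessible on every interval of four steps. Indeed, $\varphi$ does not depend on $s$ near the integers. On the corresponding intervals of $u$, which accumulate at $0$, the map $c$ is a polynomial curve in $h$ whose velocities span $\R^4$. We can thus choose four arbitrarily small $w_t$, one after another, giving independent velocities.

The system is not locally controllable on any interval. For $w\ne0$ put $\xi_t=w_t^{-2}$ and $\xi=\min\xi_t$, omitting the zero components. We have
\[
e^{-\xi_t}|\psi(\xi_t)-\psi(\xi)|\le e^{-\xi}\sup_{[\xi,\infty)}\psi'.
\]
Together with \eqref{eflip} this gives $F_I(w)=\big(\sum e^{-\xi_t}\big)\big(\varphi(\psi(\xi),\omega)+o(1)\big)$ as $w\to0$. If $r=|F_I(w)|$, then $\log(1/r)-\xi$ is bounded and therefore
\[
F_I(w)/r=\varphi(\psi(\log(1/r)),\omega)+o(1).
\]
Thus small controls reach only a small cap on each small sphere. We return to this system in Remark \ref{rsmooth}.

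\section{Proof of local controllability}\label{s5}

The proofs are based on the following lemmata, in which (A1)--(A3) are assumed.

\begin{lemma}\label{ladd}
Let $w^1,\dots,w^p$ be controls on fixed disjoint subintervals $I_1,\dots,I_p$ of $J$. As these controls tend to zero,
\[
F_J(w^1+\dots+w^p)=\sum_lF_{I_l}(w^l)+o\Big(\sum_l|F_{I_l}(w^l)|\Big).
\]
\end{lemma}

\begin{lemma}\label{lcone}
For every scale, $W(\rho)$ is a closed convex cone containing $\bigcap_sC^s$.
\end{lemma}

An \emph{$\eps$-flat $d$-disc} on $I$ is a pair $(w,E)$. Here $w$ is a continuous map from a closed ball $D\subset\R^d$ centered at $0$ to controls on $I$, with $w(0)=0$, and $E(r):\R^d\to\R^n$, $r>0$, are linear maps. We require that
\begin{gather}
\tfrac12|y|^2\le|E(r)y|^2\le|y|^2,\qquad\|E(r)-E(r')\|\le\eps\,|\log(r/r')|,\label{ed1}\\
|F_I(w(y))-E(|y|)y|\le\eps|y|,\qquad y\in D\setminus\{0\}.\label{ed2}
\end{gather}
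The induction will concern the statement
\[
(D_d)\qquad\text{for all $\eps>0$ and $s$ there is an $\eps$-flat $d$-disc on some } I>s.
\]
It is trivial for $d=0$. The next lemma is the only place where accessibility is exploited. It produces paths transversal to a disc at all small radii.

\begin{lemma}\label{ltrans}
Let $\Sigma$ be accessible on $I'$ and let $(w,E)$ be an $\eps$-flat $d$-disc, $\eps\le1/5$, on an interval $I>\max I'$. Assume that $\Sigma$ is not locally controllable on the smallest interval $J$ containing $I'\cup I$. Then for each small $r>0$ there are a unit vector $e(r)$ and a path $z^r$ on $J$ such that
\[
|F_J(z^r(\tau))|<2r,\qquad F_J(z^r(1))=r\,e(r),\qquad E(r)^Te(r)=0,
\]
and $\max_\tau|z^r(\tau)|\to0$ as $r\to0$.
\end{lemma}

A \emph{gauge} is a function $\sigma(r)\ge1/|\log r|$, defined for small $r>0$, which tends to $0$ as $r\to0$. Given a gauge, each sequence $r_j\to0$ defines the scale $(r_j,\sigma(r_j))$. We call the corresponding $W(\rho)$ the cone of this sequence.

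\begin{lemma}\label{lnew}
Let $\Sigma$ be persistently accessible but not persistently locally controllable, and let $(D_d)$ hold. Then there is a gauge for which every sequence $r_j\to0$ has a subsequence whose cone contains a $d$-dimensional subspace and a unit vector orthogonal to it.
\end{lemma}

\begin{lemma}\label{lglue}
Let $d\ge1$. Suppose that, for some gauge, every sequence $r_j\to0$ has a subsequence whose cone contains a $d$-dimensional subspace. Then $(D_d)$ holds.
\end{lemma}

Finally, let $\Gamma_I$ be the set of limit points of $F_I(w)/|F_I(w)|$ as $w\to0$ with $F_I(w)\ne0$.

\begin{lemma}\label{lan}
If $\Sigma$ is analytic, then $\Gamma_I$ is the closure of $C_I\cap S^{n-1}$. The cone $W=W(\rho)$ does not depend on $\rho$, and
\[
W\cap S^{n-1}=\bigcap_s\ \overline{\bigcup_{I>s}\Gamma_I}.
\]
\end{lemma}

\pf{Lemma \ref{ladd}}
For $I=(s,t]$ let $g_{I,w}$ be the transition map $P_s^{-1}x_s\mapsto P_t^{-1}x_t$ under the control $w$. By (A2), its differential at $x$ tends to the identity as $(x,w)\to0$. The mean value inequality gives
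\[
g_{I,w}(x)=F_I(w)+x+o(|x|),\qquad(x,w)\to0.
\]
It remains to compose these expansions over the intervals $I_l$ and the gaps in $J$, on which the control and the endpoint map vanish. \qed

\pf{Lemma \ref{lcone}}
The definition shows that $W(\rho)$ is closed and contains $0$. Stopping the paths early shows that it is stable under multiplication by numbers in $[0,1]$. If $v,v'\in W(\rho)$, we trace $v$ on an interval, trace $v'$ on a later one, and add the paths. Lemma \ref{ladd} gives $v+v'\in W(\rho)$.

Next, a variation on $I$ is $\eps$-traced on $I$ for every $\eps$ and $\rho$. Indeed, the paths $w(\tau r_j)$ can be used because $r_j^{1/k}=o(\delta_j)$.

Let $v\in\bigcap_sC^s$ and fix $s$. We can choose finite sets of variations $X_1,\dots,X_n$, each generating a cone containing $v$, in $n$ consecutive blocks of time later than $s$. By Proposition \ref{pB}, $v$ is a sum of variations on disjoint intervals. By Lemma \ref{ladd}, it is itself a variation on some $I>s$. Hence $v\in W(\rho)$. \qed

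\pf{Lemma \ref{ltrans}}
Choose $\delta$ so that $0\notin\inte\mcR_J(\delta)$ and the one-step maps are local diffeomorphisms along all trajectories on $J$ with controls of norm less than $\delta$. Shrink $D$ so that $|w|<\delta$ on $D$. By accessibility there are controls $a_l$ on $I'$ with $|a_l|<\delta/l$ and $F_{I'}(a_l)\in\inte\mcR_{I'}(\delta)$. Joining them by segments we get a path $\gamma$ with $\gamma(1/l)=a_l$. Define
\[
G(\tau,y)=F_J(\gamma(\tau)+w(y)),\qquad(\tau,y)\in[0,1]\times D.
\]
Local diffeomorphisms are open maps, so $G(1/l,y)\in\inte\mcR_J(\delta)$. Consequently,
\begin{equation}\label{enz}
G(1/l,y)\ne0\qquad\text{for all $l$ and all } y\in D.
\end{equation}

Put $\pi(x)=E(|x|)^Tx$ and $\pi(0)=0$. This map is continuous. Let $y\ne0$ and $x=G(0,y)=F_I(w(y))$. From \eqref{ed1} and \eqref{ed2} we get $1/2\le|x|/|y|\le2$, hence $\|E(|x|)-E(|y|)\|\le\eps$ and
\[
\langle\pi(x),y\rangle=\langle x,E(|x|)y\rangle\ge(\tfrac12-2\eps)|y|^2>0.
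\]
Thus $\pi\circ G(0,\cdot)$ vanishes only at $0$ and has degree one. By Proposition \ref{pLS}(a), some continuum $Z$ of zeros of $\pi\circ G$ joins $(0,0)$ to a level $\tau=\tau_0>0$. For $d=0$ we take $Z=[0,1]\times\{0\}$.

Let $Z_r$ be the component of $(0,0)$ in $Z\cap\{|G|\le r\}$. By \eqref{enz}, $G$ does not vanish identically on $Z$. Proposition \ref{pLS}(b) then shows that, for small $r$, $Z_r$ contains a point $\zeta_r$ with $|G(\zeta_r)|=r$. The intersection of the nested continua $Z_r$ is a continuum on which $G=0$. By \eqref{enz} it lies in $\{\tau=0\}$, so it is the point $(0,0)$. Therefore the diameter of $Z_r$ tends to zero.

The intersection of $\{|G|<2r\}$ with the open $r$-neighborhood of $Z_r$ is open in $[0,1]\times D$. Its component containing $Z_r$ is path connected. Join $(0,0)$ to $\zeta_r$ in this component and let $z^r$ be the corresponding path of controls $\gamma(\tau)+w(y)$. The assertions hold with $e(r)=G(\zeta_r)/r$. \qed

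\pf{Lemma \ref{lnew}}
For each large integer $i$ choose an interval $I_i'>i$ on which $\Sigma$ is accessible, and a $(1/i)$-flat $d$-disc $(w_i,E_i)$ on a later interval $I_i$. Lemma \ref{ltrans} applies. It gives an interval $J_i>i$, paths $z_i^r$ and unit vectors $e_i(r)$.

Let $\kappa_i(r)$ be the supremum of $|w_i(y)|$ for $|y|\le r$ and of $|z_i^{r'}(\tau)|$ for $r'\le r$. Then $\kappa_i(r)\to0$ as $r\to0$. Choose $R_l\downarrow0$ so that $1/|\log r|$ and all $\kappa_i(r)$ with $i\le l$ are less than $1/l$ for $r\le R_l$. Put $\sigma=1/l$ on $(R_{l+1},R_l]$. This is a gauge and, for each $i$, we have $\kappa_i(r)<\sigma(r)$ for small $r$. The paths used below thus satisfy the required bound on the control.

Given $r_j\to0$, pass to a subsequence along which
\[
E_i(r_j)\to\bar E_i,\qquad e_i(r_j/p)\to e_{i,p}
\]
for all $i$ and all positive integers $p$. Let $W$ be its cone. Next restrict $i$ to a subsequence along which $\bar E_i\to\bar E$ and $e_{i,p}\to e_p$ for every $p$. Let $e$ be a limit point of the unit vectors $e_p$, and put $V=\mathrm{Im}\,\bar E$. By \eqref{ed1}, $\dim V=d$ and
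\[
|E_i(r_j)^Te_i(r_j/p)|\le\|E_i(r_j)-E_i(r_j/p)\|\le\frac{\log p}{i}.
\]
Taking the limits in $j$, $i$ and $p$, in this order, gives $e\perp V$.

We show that $V\subset W$. For $|y|=1$, conditions \eqref{ed1}, \eqref{ed2} and $\tau|\log\tau|\le1$ imply
\[
|F_{I_i}(w_i(\tau r_jy))-\tau r_j\bar Ey|\le r_j\Big(\frac2i+\|E_i(r_j)-\bar E\|\Big).
\]
Hence $\bar Ey$ is traced on $I_i$ with any prescribed accuracy, if $i$ is large.

We show that $e\in W$. Given $\eps$ and $s$, choose $p>1/\eps$ with $|e_p-e|<\eps$. Then choose $i_1,\dots,i_p$ with $|e_{i_l,p}-e|<\eps$, such that the intervals $J_{i_l}$ are disjoint and later than $s$. Run the paths $z_{i_l}^{r_j/p}$ one after another. That is, for $(l-1)/p\le\tau\le l/p$ the first $l-1$ paths rest at their ends, the $l$-th one is traversed, and the others rest at zero.

For large $j$ each completed path contributes $r_je/p$, with an error at most $\eps r_j/p$. The moving one contributes less than $2r_j/p$ in norm. By Lemma \ref{ladd} the endpoint differs from $\tau r_je$ by at most $\eps r_j+3r_j/p+o(r_j)$. Thus $e$ is $5\eps$-traced on an interval later than $s$. \qed

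\pf{Lemma \ref{lglue}}
Call a subspace $V$ \emph{$\eta$-filled at radius $r$} on $I$ if there is a continuous map $z$ from $\{v\in V:|v|\le r\}$ to controls on $I$ such that
\[
z(0)=0,\qquad|z(v)|<\sigma(r),\qquad|F_I(z(v))-v|\le\eta r.
\]
Suppose that a $d$-dimensional $V$ lies in the cone of a sequence $r_j$. Then, given $\eta$ and $s$, there is $I>s$ on which $V$ is $\eta$-filled at radius $r_j$ for all large $j$. To see this take an orthonormal basis $v_a$ of $V$ and trace the vectors $\pm v_a$, with accuracy $\eta/4d$, on $2d$ disjoint intervals. Evaluate these paths at $\tau=\max(\pm\langle v,v_a\rangle,0)/r_j$, add them, and use Lemma \ref{ladd}.

We deduce a statement which is uniform in the radius:
\begin{itemize}
\item[$(*)$] for all $\eta$ and $s$ there is $t$ such that, for every small $r$, some $d$-dimensional subspace is $\eta$-filled at radius $r$ on a subinterval of $(s,t]$.
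\end{itemize}
Indeed, otherwise for each $t>s$ we find a radius $r_t<1/t$ at which this fails. The assumption of the lemma, applied to the sequence $r_t$, then contradicts the preceding paragraph.

Fix $\eps$ and $s$. Choose $q>1$ with $2/\log q\le\eps$ and put $\eta=\eps/4q^2$. Applying $(*)$ twice we get consecutive intervals $J_0,J_1$ later than $s$. Let $I=J_0\cup J_1$ and $r_l=Rq^{-l}$, $l\ge0$, where $R$ is small. For each $l$ choose a $d$-dimensional subspace $V_l$ which is $\eta$-filled at radius $qr_l$, by a map $z_l$, on a subinterval of $J_{l\bmod2}$. Using the polar decomposition, choose successively linear isometries $E_l:\R^d\to V_l$ so that each $E_l^TE_{l+1}$ is symmetric and non-negative definite.

The functions $\phi_l(r)=\max(0,1-|\log_q(r/r_l)|)$ form a partition of unity on $(0,R]$. At each point at most two of them are nonzero, and these are consecutive. Define
\[
E(r)=\sum_l\phi_l(r)E_l,\qquad w(y)=\sum_lz_l\big(\phi_l(|y|)E_ly\big),\qquad 0<r,|y|\le R,
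\]
and put $E(r)=E_0$ for $r>R$ and $w(0)=0$. The map $w$ is continuous away from $0$ since $z_l(0)=0$. It is continuous at $0$ since $\sigma(qr_l)\to0$.

For $a,b\ge0$ with $a+b=1$ we have $|aE_ly+bE_{l+1}y|^2\ge(a^2+b^2)|y|^2\ge|y|^2/2$. This and $\|E_l-E_{l+1}\|\le2$ give \eqref{ed1}.

If $\phi_l(|y|)\ne0$, then $qr_l<q^2|y|$. The endpoint of the $l$-th term of $w(y)$ thus differs from $\phi_l(|y|)E_ly$ by at most $\eps|y|/4$. The two terms of $w(y)$ act on disjoint intervals, and only finitely many pairs of intervals occur. If $R$ was chosen small enough, the error in Lemma \ref{ladd} is at most $\eps|y|/2$. This proves \eqref{ed2}. \qed

\pf{Lemma \ref{lan}}
The closed set $\Gamma_I$ contains the unit variations on $I$. Conversely, let $v\in\Gamma_I$ and $0<\eps<1$. The semianalytic set $\{w:\langle F_I(w),v\rangle>(1-\eps)|F_I(w)|\}$ has $0$ in its closure. Along an arc given by Proposition \ref{pC} we have $F_I(w(\tau))=\tau^kv'+o(\tau^k)$, with $v'\neq0$ and $\langle v',v\rangle\ge(1-\eps)|v'|$. Replacing $\tau$ by $\tau^{1/k}$ shows that $v'\in C_I$, which proves the first assertion.

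If a unit vector $v$ is $\eps$-traced on $I$, $\eps<1$, then the ends of the paths give $\dist(v,\Gamma_I)\le2\eps$. If $\dist(v,\Gamma_I)<\eps$, then $v$ is within $\eps$ of a variation on $I$, so it is $2\eps$-traced on $I$ at every scale. The formula follows. \qed

\pf{Theorem \ref{t1}}
Suppose that $\Sigma$ is not persistently locally controllable. All cones $W(\rho)$ are subspaces, so the cones in Lemma \ref{lnew} contain subspaces of dimension $d+1$. By Lemma \ref{lglue}, $(D_d)$ implies $(D_{d+1})$. Hence $(D_n)$ holds.

For any $s$ take a $(1/5)$-flat $n$-disc on some $I>s$. On each sphere $|y|=r$ in $D$ we have $|F_I(w(y))-E(r)y|<|E(r)y|$. So $F_I\circ w$ has degree $\pm1$ on the ball $|y|\le r$, and the image of this ball is a neighborhood of $0$. The controls used tend to zero with $r$. Thus $\Sigma$ is locally controllable on $I$, a contradiction. \qed

\pf{Theorem \ref{t2}}
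If $\Sigma$ is locally controllable on $I$, then $\Gamma_I=S^{n-1}$ and $C_I$ is dense by Lemma \ref{lan}. Thus (a) excludes (b).

Assume that (b) fails. The spans of the cones $C^s$ decrease, so they are equal to a fixed subspace $V$ for $s\ge s_1$. Suppose that $C^s\ne V$ for some $s\ge s_1$. Then some covector is non-negative on $C^s$ and nonzero on $V$. Since each later cone spans $V$, this covector satisfies (b). Hence $C^s=V$ for all $s\ge s_1$. Lemma \ref{lcone} gives $V\subset W$ and Lemma \ref{lan} gives $W\subset V$. Now (a) follows from Theorem \ref{t1}. \qed

\section{Periodic trajectories}\label{s6}

Assume that $f_{t+T}=f_t$ for all $t$, as happens along a periodic trajectory of an autonomous system. Let $P=P_T$ be the monodromy matrix.

\begin{thm}\label{t3}
Let a periodic system $\Sigma$ satisfy (A1)--(A3) and be accessible on some interval. Then $\Sigma$ is locally controllable on some interval $(0,N]$, or there are a covector $\lambda\ne0$ and a number $\mu>0$ such that
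\begin{equation}\label{efl}
\lambda P=\mu\lambda,\qquad\lambda\ge0\ \text{ on } C^0.
\end{equation}
If $\Sigma$ is of class $C^2$, then \eqref{efl} implies
\[
\lambda\,Y^t=0,\qquad\lambda\,H^N|_{K^N}\ge0\qquad\text{for all $t$ and $N$}.
\]
\end{thm}

\begin{remark}
If $P$ has no positive eigenvalue, then accessibility and local controllability in a free number of steps are equivalent. No nonlinear term is then bad, whatever its order, and even if it is flat. For $C^2$ systems only the eigenvalues of $P$ on $\R^n/L$ matter. For a geometrically optimal trajectory, \cite[Theorem 6]{BJ} gives for each $N$ a covector whose negative index is less than the corank. In the accessible periodic case, if optimality holds for all $N$, a single Floquet covector has negative index zero for all $N$.
\end{remark}

\pf{Theorem \ref{t3}}
Periodicity gives $F_{I+T}=P^{-1}F_I$. Thus $\Sigma$ is persistently accessible, and
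\[
P^{-1}W(\rho)\subset W(\rho),\qquad P^{-l}C^0=C^{lT}\subset C^0\quad(l\ge0).
\]
Suppose that $\Sigma$ is not locally controllable on any interval. By Theorem \ref{t1}, some $W(\rho)$ is not a subspace. If $C^0$ is a subspace, then $C^{lT}=C^0$ for all $l$, so $C^0\subset W(\rho)$ by Lemma \ref{lcone}. In this case put $C=W(\rho)$. Otherwise let $C$ be the closure of $C^0$. A dense convex subset of a subspace is the whole subspace, so in both cases $C$ is a closed convex cone which is not a subspace. It contains $C^0$ and satisfies $P^{-1}C\subset C$.

The invertible map $\Lambda:\lambda\mapsto\lambda P^{-1}$ preserves the dual cone $C^*$ and the annihilator $C^\perp$. The cone $C^*/C^\perp$ is closed, nonzero and contains no line. Brouwer's theorem, applied to a compact base of it, gives $\lambda_0\in C^*\setminus C^\perp$ and $\beta>0$ with $(\Lambda-\beta)\lambda_0\in C^\perp$.

If $\beta$ is an eigenvalue of $\Lambda$ on $C^\perp$, let $\lambda\in C^\perp$ be a corresponding eigenvector. Otherwise $\Lambda-\beta$ is invertible on $C^\perp$, and adding a suitable element of $C^\perp$ to $\lambda_0$ gives an eigenvector $\lambda\in C^*$. In both cases \eqref{efl} holds with $\mu=1/\beta$. The last assertion follows since $\pm Y^t$ and $H^N(a)$, $a\in K^N$, are variations. \qed

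\begin{example}
Consider, at the origin of $\R^3$,
\[
f(x,y,z,u)=(-x+z+h(u),\ xz-y,\ cz+h(u)),\qquad c\ne0.
\]
Here $h\ge0$ is continuous, $h(0)=0$, and $h$ does not vanish identically in any neighborhood of $0$. The example of \cite{BJ} has $c=1$ and $h=u^2/2$. If $c>0$, then $z$ remains non-negative.

Let $c<0$. In terms of $h_i=h(u_i)$ the state after three steps is
\[
(ch_1+h_3,\ \ ch_1h_2+h_2^2-h_1^2,\ \ c^2h_1+ch_2+h_3).
\]
Its Jacobian equals $c(2-c)h_2$ at $h_1=0$, so the system is accessible. The eigenvalues are $-1,-1,c$, and Theorem \ref{t3} gives local controllability. For $h=u^2/2$ the covector $dy$ annihilates all $Y^t$ and $H^N$, so the index condition of \cite{BJ} fails for every $N$.
\end{example}

\section{Stationary trajectories}\label{s7}

Let $\theta$ be an invertible ergodic measure preserving transformation of a probability space $\Omega$. A \emph{stationary system} is a family of systems
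\[
\Sigma_\omega:\ \ \ x_t=f(\theta^{t-1}\omega;x_{t-1},u_t),\qquad\omega\in\Omega,
\]
satisfying (A1)--(A3). It is \emph{analytic} if the germs $f(\omega;\cdot,\cdot)$ are analytic and their Taylor coefficients are measurable in $\omega$. An autonomous analytic system takes this form along the trajectories of any ergodic shift-invariant probability measure on its two-sided trajectories with interior controls. We denote the linearization of $f(\omega;\cdot,\cdot)$ at $(0,0)$ by $(A(\omega),B(\omega))$. It determines $P_t(\omega)$ and $L(\omega)$.

A field of closed convex cones $C(\omega)\subset\R^n$ is measurable if $\dist(v,C(\omega))$ is measurable for each $v$. We call such a field \emph{obstructing} if, almost everywhere,
\[
A(\omega)C(\omega)=C(\theta\omega),\qquad L(\omega)\subset C(\omega),\qquad C(\omega)\ne-C(\omega).
\]

\begin{thm}\label{t4}
Let $(A,B)$ be a measurable pair with $A(\omega)$ invertible.

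\noindent
(a) Suppose there is no obstructing field. Consider an analytic stationary system with linearization $(A,B)$ such that, for all $\omega$ in a set of positive measure, $\Sigma_\omega$ is accessible on some interval. Then almost every $\Sigma_\omega$ is persistently locally controllable.

\noindent
(b) Suppose there is an obstructing field. Then there is an analytic stationary system with linearization $(A,B)$, polynomial in $(x,u)$, such that almost every $\Sigma_\omega$ is accessible on $(0,n]$ and is not locally controllable on any interval.
\end{thm}

For $\Omega=\mathbb Z/T$, a covector $\lambda\in L^\perp\setminus\{0\}$ with $\lambda P=\mu\lambda$, $\mu>0$, defines an obstructing field of half-spaces. Thus (b) also shows that the spectral condition of Section \ref{s6} is sharp. The next result is its analogue for simple Lyapunov spectrum (see \cite{Ar} for the Oseledets theorem).

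\begin{prop}\label{pO}
Assume that $\log\|A^{\pm1}\|$ are integrable and that there are $n$ distinct Lyapunov exponents, with Oseledets lines $\ell_1(\omega),\dots,\ell_n(\omega)$. An obstructing field exists if and only if some $\ell_i$ which is not contained in $L$ has an invariant measurable orientation.
\end{prop}

\begin{remark}\label{rsmooth}
Theorem \ref{t4}(a) is false for $C^\infty$ systems, in contrast with Theorem \ref{t3}. System \eqref{esmooth} is stationary over the rotation $\theta\omega=\omega+\alpha$, and $A=-\mathrm{Id}$. An invariant field satisfies $C(\theta\omega)=-C(\omega)$. As $\theta^2$ is ergodic, the field is constant and hence symmetric. So there is no obstructing field. Nevertheless, every $\Sigma_\omega$ is accessible and none is locally controllable on any interval.
\end{remark}

\pf{Theorem \ref{t4}}
(a) By ergodicity, almost every $\Sigma_\omega$ is persistently accessible. Let $W(\omega)$ be the cone of Lemma \ref{lan}. The identity $F_I(\theta\omega;w)=A(\omega)F_{I+1}(\omega;w)$ gives $W(\theta\omega)=A(\omega)W(\omega)$.

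The field $W$ is measurable. Indeed, Lemma \ref{lan} and compactness of the sphere give
\[
\dist(v,W(\omega)\cap S^{n-1})=\sup_s\,\inf_{I>s}\ \liminf_{w\to0,\ F_I(\omega;w)\ne0}\Big|v-\frac{F_I(\omega;w)}{|F_I(\omega;w)|}\Big|,
\]
with $\inf\emptyset=\infty$. The lower limit may be taken over rational $w$, and $F_I$ is a convergent series with measurable coefficients. Finally, $\dist(v,W)$ is the infimum of $|v|$ and of the numbers $a\,\dist(v/a,W\cap S^{n-1})$ over rational $a>0$.

We have $A(\omega)^{-1}L(\theta\omega)\subset L(\omega)$. The dimensions of both sides have the same integral, so equality holds almost everywhere. Therefore $L(\omega)=P_s^{-1}L(\theta^s\omega)\subset C^s$ for all $s$, and $L(\omega)\subset W(\omega)$ by Lemma \ref{lcone}.

The set where $W\ne-W$ is invariant. It cannot have full measure, since $W$ would be obstructing. It is thus a null set, and Theorem \ref{t1} applies.

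(b) Let $C$ be obstructing. Take a dense sequence $v_l$ in the unit ball and let $v_l(\omega)$ be the point of $C(\omega)$ nearest to $v_l$. The vector $e(\omega)=\sum_l2^{-l}v_l(\omega)$ is measurable. Any covector which is non-negative and not identically zero on $C(\omega)$ is positive at $e(\omega)$. With a basis $b_1,\dots,b_n$ of $\R^n$, and $u^1$ the first component of $u$, define
\[
f(\omega;x,u)=A(\omega)\Big(x+|u|^2e(\omega)+\sum_{a=1}^n(u^1)^{a+2}b_a\Big)+B(\omega)u.
\]
The endpoint map is a sum of terms each depending on one $w_t$. Restricted to the first coordinate axis, each term is a polynomial curve whose velocities span $\R^n$. As in Section \ref{s4}, the system is accessible on $(0,n]$.

Since $C(\omega)$ is not a subspace, there is a covector $\lambda$ which is non-negative and not identically zero on it. It annihilates $L(\omega)$. By invariance, the numbers $c_t=\lambda P_{t-1}^{-1}e(\theta^{t-1}\omega)$ are positive. Therefore
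\[
\lambda F_I(w)=\sum_{t\in I}c_t|w_t|^2+O(|w|^3)\ge0
\]
for small $w$, which excludes local controllability on $I$. \qed

\pf{Proposition \ref{pO}}
If $\ell_i^+$ is an invariant half-line field in $\ell_i\not\subset L$, then $L+\ell_i^+$ is obstructing.

Conversely, let $C$ be obstructing. Identify closed cones with their intersections with the closed unit ball, in the Hausdorff metric. By Poincar\'e recurrence, for almost every $\omega$ there are times $t_j\to\infty$ such that the values of $C,\ell_1,\dots,\ell_n$ at $\theta^{t_j}\omega$ converge to their values at $\omega$. Let $0\ne v\in C(\omega)$. Among the lines on which $v$ has a nonzero component, let $\ell_i$ have the largest exponent. The angle between $P_tv\in C(\theta^t\omega)$ and $\ell_i(\theta^t\omega)$ tends to zero, so $C(\omega)\cap\ell_i(\omega)\ne\{0\}$.

If none of the intersections $C\cap\ell_1,\dots,C\cap\ell_n$ were a half-line, we would get $\ell_i\subset C$. Subtracting the $\ell_i$-component from $v$ and repeating, we would find that $C$ is a sum of lines, which is excluded. By ergodicity, one intersection $C\cap\ell_i$ is a half-line almost everywhere. It orients $\ell_i$, and $\ell_i\not\subset L$ because $L\subset C$. \qed

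\begin{example}
Consider an analytic autonomous system on the torus $\mathbb T^2$ such that $f(\cdot,0)$ is the automorphism $-M$, where $M=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Take $\Omega=\mathbb T^2$ with Lebesgue measure and $\theta=-M$. Both eigenvalues are negative and $\theta^2$ is ergodic, so neither eigenline has an invariant measurable orientation. If the system is accessible along the zero control from one point, then by Sard's theorem and analyticity it is so from almost every point. It is then locally controllable from almost every point, whatever its nonlinear terms. In contrast, $f(x,u)=Mx+u^2b$, with $b\neq0$ not an eigenvector, is accessible and nowhere locally controllable along the zero control.
\end{example}

\begin{example}
In general the cones in Theorem \ref{t4} cannot be replaced by half-lines or half-spaces. This is an instance of the failure of fixed point theorems for random maps \cite{OO}. Let $a_t\in\{\pm1\}$ and $b_t\in\{0,1\}$, $t\in\mathbb Z$, be independent and uniformly distributed, and let $\theta$ be the shift. Let $Q$ exchange the coordinates of $\R^2$ and put
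\[
A(\omega)=\mathrm{diag}(2^{a_0},2^{-a_0})\,Q^{b_0},\qquad B=0.
\]
The positive quadrant is an obstructing field. We check that there is no invariant measurable line field, and hence no invariant field of half-lines or half-planes.

We have $P_N=\mathrm{diag}(2^{S_N},2^{-S_N})Q^{b_0+\dots+b_{N-1}}$, where $S_N$ is distributed as a simple random walk at time $N$. By ergodicity an invariant line is a coordinate axis almost never or almost always. In the first case $g=\log_2|\mathrm{slope}|$ satisfies $2|S_N|\le|g|+|g\circ\theta^N|$. Then $S_N$ would be bounded in probability, which is false. In the second case the axis is encoded by a function $g=\pm1$ with
\[
g\cdot(g\circ\theta^N)=(-1)^{b_0+\dots+b_{N-1}}.
\]
Approximate $g$ in measure by a $\pm1$-valued function of finitely many coordinates. For large $N$, changing $b_{\lfloor N/2\rfloor}$ then leaves the left side unchanged with probability close to one. It always changes the right side, which is a contradiction.
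\end{example}

\end{document}
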